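\documentclass[letterpaper,10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,times}

\newcommand{\dSP}{\delta_{SP0}}
\newcommand{\dRT}{\delta_{RT0}}
\newcommand{\dPS}{\delta_{PS1}}
\newcommand{\dTR}{\delta_{TR1}}
\newcommand{\bg}{\bar{\gamma}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{\LARGE \bf Timed Extraction and Oscillating Equilibria\\ in Multi-Population Resource Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In hierarchical models of a common resource, greedy decision-makers pick constant extraction rates and are paid at the steady state that a responsible population maintains.
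We ask whether they would keep their rates constant if they were free not to.
We study open-loop extraction schedules with lower long-run average utilities, in the presence of $K$ responsible populations.
Against constant rivals, timing multiplies an agent's best utility by at most $K$, and this factor is sharp.
A gain requires $K\geq 2$ and a policy that rewards mutual cooperation more than unilateral cooperation.
When all policies do so, or none does, we find the exact value of a best response, construct a Nash equilibrium, and characterize the limits of all convergent equilibria that sustain the resource.
On an open set of parameters, such convergent equilibria exist if and only if the number of greedy agents reaches an explicit threshold.
Below it, there is an equilibrium in which the resource swings forever between abundance and depletion, although every one of the $K$ policies is responsible.
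\end{abstract}

\section{Introduction}

In a feedback-evolving game, individuals restrain their consumption when a shared resource is scarce and abandon restraint when it is plentiful \cite{weitz}.
Depending on the incentives, the resource collapses, settles at a positive level, or cycles between its extremes.
The last outcome is known as an ``oscillating tragedy of the commons''.
Incentive policies that lead to a positive steady level are called responsible.

A responsible population invites exploitation, because it makes up for what outsiders remove.
Paarporn and Nelson \cite{pn} found the best extraction rate for one greedy outsider.
Vahmian and Paarporn \cite{vp} introduced a game among $M$ greedy agents and found its symmetric equilibrium.
In both works, a greedy agent chooses a single number and is paid at the resulting steady state.
Yet the restraint it lives on is a delayed reaction to scarcity, and the agent can create scarcity whenever it likes.
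This raises the question of the present paper: \emph{does it pay to stage resource crises, and can staged crises persist in equilibrium?}

We let the greedy agents of \cite{vp} choose open-loop schedules, evaluated by the lower limit of average extraction, and we allow $K\geq1$ responsible populations.
The answer depends on $K$ and on one inequality per population.
We call a policy \emph{mutual} if, in the depleted state, cooperation is rewarded more among cooperators than among defectors, and \emph{unilateral} otherwise.

Our first contribution is an explicit upper bound on what any schedule earns against rivals whose total rate converges (Theorem~\ref{thm:BR}).
It is attained when all policies have the same type, and approached in general as the unilateral populations learn more slowly.
With $K_+$ mutual policies, the bound is at most $\min\{K,K_++1\}$ times the steady-state value, and this constant is sharp (Theorem~\ref{thm:factor}).
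In particular, the equilibrium outcomes of \cite{vp}, where $K=1$, withstand all time-varying deviations.

Our second contribution shows that this robustness can fail once $K=2$.
For policies of the same type, we construct a symmetric Nash equilibrium and characterize the limits of all equilibria in which the rates converge and the resource converges to a positive level (Theorem~\ref{thm:NE}).
For mutual policies that satisfy an overlap condition, such equilibria exist exactly when $M$ is at least an explicit number $M^*$.
For $M<M^*$, the equilibrium we construct is an oscillating tragedy of the commons (Proposition~\ref{prop:threshold}).

\noindent\textbf{Related works:}
The closest works are \cite{pn,vp}, which treat constant rates and $K=1$.
Two communities sharing an environment are studied in \cite{kawano}, and random fluctuations of resource availability in \cite{chen}.
In \cite{pewy}, numerically computed, locally optimal controls of incentives and opinions produce an oscillating tragedy.
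The controller there is a single planner who wants to conserve the resource over a finite horizon.
Pulse harvesting is classical in bioeconomics \cite{clark}, as is the integration by parts that reduces a scalar control problem to a static one \cite{spence}.
The idea of building up a learner's cumulative payoff and then spending it appears in work on exploiting no-regret algorithms \cite{bmsw,dss}.
Here the exploiters compete with each other, and they reach the learners only through a resource that they can lower but cannot replenish.

Section~\ref{sec:prelim} describes how one responsible population responds to the resource.
Section~\ref{sec:model} defines the dynamic game.
Section~\ref{sec:analysis} derives best responses and equilibria, and Section~\ref{sec:impact} compares them with their steady-state counterparts.

\section{Preliminary: one responsible population}\label{sec:prelim}

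Let $x\in(0,1)$ be the share of cooperators (low consumers) in a population, and let $n\in(0,1)$ be the resource level.
Cooperators restore the resource at rate $\theta>0$ and defectors degrade it at rate $\alpha>0$.
Following \cite{weitz}, the share obeys $\dot x=x(1-x)g(x,n)$, where the advantage of cooperating is
\begin{equation*}
\begin{aligned}
g(x,n)={}&(1-x)\left[(1-n)\dSP-n\dPS\right]\\
&+x\left[(1-n)\dRT-n\dTR\right].
\end{aligned}
\end{equation*}
In the depleted state, $\dSP$ is the incentive to cooperate among defectors and $\dRT$ is the incentive to cooperate among cooperators.
The pair $(\dSP,\dRT)$ is the population's \emph{policy}.
We work in the interior of the responsible region of \cite{vp}.

\begin{assumption}\label{as:resp}
Every responsible population has $\dSP,\dPS,\dTR>0$ and
\begin{equation*}
\max\left\{-\frac{\theta}{\alpha}\dSP,-\dTR\right\}<\dRT<\frac{\dTR}{\dPS}\dSP .
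\end{equation*}
\end{assumption}

Set $A:=\dSP+\dPS>0$, $B:=\dRT+\dTR>0$, and
\begin{equation*}
h:=\dSP/A\in(0,1),\qquad \ell:=\dRT/B<h .
\end{equation*}
Then $g(x,n)=w(x)(N(x)-n)$, where $w(x):=A(1-x)+Bx$ and
\begin{equation*}
N(x):=\frac{A(1-x)h+Bx\ell}{w(x)} .
\end{equation*}
The function $N$ decreases strictly from $h$ to $\ell$ on $[0,1]$. Its inverse is
\begin{equation*}
X(m):=\frac{A(h-m)}{A(h-m)+B(m-\ell)},\quad m\in[\ell,h].
\end{equation*}
We put $X=1$ below $\ell$ and $X=0$ above $h$.
The population is \emph{divided at $m$} if $\ell<m<h$.
Assumption~\ref{as:resp} gives $X(0)>\alpha/(\alpha+\theta)$.

The coordinate $y:=\int_{1/2}^x\frac{d\xi}{\xi(1-\xi)w(\xi)}$ ranges over $\mathbb R$ and satisfies
\begin{equation}\label{eq:y}
\dot y=N(x)-n .
\end{equation}
Regarding $n(t)$ as an input, we have two properties.

\noindent(P1) A lower input and a higher initial share give a higher share at all later times. This is the scalar comparison principle.

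\noindent(P2) If $n(t)\to m$, then $x(t)\to X(m)$. Indeed, if $0<\xi<X(m)$, then $N(\xi)>m$, so eventually $\dot y$ exceeds a positive constant whenever $x\leq\xi$. The case $X(m)<\xi<1$ is symmetric.

We also use $\Phi(y):=\int_{-\infty}^y x\,dy$, with $x$ viewed as a function of $y$.
Since $x\,dy=dx/((1-x)w)$ and $(1-x)\,dy=dx/(xw)$, the function $x$ is integrable at $-\infty$ and $1-x$ is integrable at $+\infty$.
Writing $y^\pm:=\max\{\pm y,0\}$, we get
\begin{equation}\label{eq:Phi}
\Phi(y)\geq y^+-C
\end{equation}
for a constant $C$. Below, $C$ denotes constants that do not depend on time.

\begin{definition}
A responsible policy, or its population, is of \emph{mutual} type if $\dRT>\dSP$, and of \emph{unilateral} type otherwise.
\end{definition}

The type determines the curvature of $r(m):=mX(m)$. Differentiation on $(\ell,h)$ gives
\begin{equation*}
r''(m)=\frac{2AB(h-\ell)(\dRT-\dSP)}{\left[A(h-m)+B(m-\ell)\right]^3}.
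\end{equation*}
Thus $r$ is concave on $[\ell,h]$ for a unilateral policy.
For a mutual policy it is strictly convex there, and $\ell>0$.
In that case we replace $r$ by its chord:
\begin{equation}\label{eq:chord}
\hat r(m):=\ell\,\frac{h-m}{h-\ell},\quad \hat X(m):=\frac{\hat r(m)}{m},\quad m\in[\ell,h].
\end{equation}
For all other $m$, and for unilateral policies, we set $\hat r:=r$ and $\hat X:=X$.
Hence $X(m)\leq\hat X(m)\leq1$, and the first inequality is strict exactly when the population is mutual and divided at $m$.

\section{Model: Extraction game with time-varying rates}\label{sec:model}

There are $K$ responsible populations, and the objects of Section~\ref{sec:prelim} now carry an index $j=1,\dots,K$.
Put $k_j:=\alpha_j+\theta_j$. From here on, $\alpha:=\sum_j\alpha_j$ and $\theta:=\sum_j\theta_j$.
There are also $M\geq1$ greedy populations.
Cooperation dies out in such populations \cite{vp}, and we take them to consist of defectors from the start.
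If their total extraction rate is $u(t)$, the dynamics are
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x_j&=x_j(1-x_j)g_j(x_j,n),\quad j=1,\dots,K,\\
\dot n&=\epsilon n(1-n)\Big(\sum\nolimits_j k_jx_j-\alpha-u(t)\Big),
\end{aligned}
\end{equation}
with $\epsilon>0$.
The initial state is an arbitrary fixed point of the open cube $(0,1)^{K+1}$; it need not be a rest point of the dynamics.
In the coordinate $z:=\log\frac{n}{1-n}$, the last equation reads
\begin{equation}\label{eq:u}
u=\sum\nolimits_j k_jx_j-\alpha-\dot z/\epsilon .
\end{equation}

For $m\in[0,1]$ and $v\geq0$, define
\begin{equation}\label{eq:QV}
\begin{aligned}
Q(m)&:=\sum\nolimits_j k_jX_j(m)-\alpha,\\
V(v)&:=\max_{m\in[0,1]}m\,(Q(m)-v).
\end{aligned}
\end{equation}
Define $\hat Q$ and $\hat V$ in the same way from the $\hat X_j$.
Both $Q$ and $\hat Q$ are continuous and nonincreasing, positive at $0$, and negative at $1$.
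Let $R(u)$ be the largest $m\in[0,1]$ with $Q(m)\geq u$, and let $R(u):=0$ if $u>Q(0)$.
For $K=1$, this is the resource function of \cite{vp}.
The next lemma confirms that $V$ is the right benchmark for constant rates.

\begin{lemma}\label{lem:const}
If $u\geq0$ is constant, then $\limsup_{T\to\infty}\frac1T\int_0^Tn\,dt\leq R(u)$.
For all but finitely many $u$, the average converges to $R(u)$.
Moreover, $V(v)=\max_{\gamma\geq0}\gamma R(\gamma+v)$, and this is the supremum of the long-run average of $\gamma n$ over constant rates $\gamma$ when $u=\gamma+v$.
\end{lemma}
\begin{proof}
If $u>Q(0)$, then (P1) and (P2) give $\limsup x_j\leq X_j(0)$, so $n\to0$.
Otherwise $m:=R(u)<1$ satisfies $Q(m)=u$. The Volterra-type function
\begin{equation*}
\sum\nolimits_jk_j\big(\Phi_j(y_j)-X_j(m)y_j\big)+\frac{\log(1+e^z)-mz}{\epsilon}
\end{equation*}
is bounded below by \eqref{eq:Phi}.
Its time derivative is $\sum_jk_j(x_j-X_j(m))(N_j(x_j)-m)$.
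Each term is nonpositive, and vanishes on $[0,1]$ only at $x_j=X_j(m)$.
Barbalat's lemma gives $x_j\to X_j(m)$ for all $j$.

As $m$ is the largest solution of $Q(m)=u$, some $j$ has $\ell_j\leq m<h_j$.
For this $j$, $N_j(x_j)\to m$ and $y_j$ is bounded below, so integrating \eqref{eq:y} proves the first claim.
Unless $m=\ell_j$, the coordinate $y_j$ is also bounded above, which proves the second.

Finally, if $m=R(\gamma+v)>0$, then $\gamma m=m(Q(m)-v)\leq V(v)$.
Conversely, if $m$ attains $V(v)>0$, then $R(\gamma+v)\geq m$ for all $\gamma\leq Q(m)-v$.
Let $\gamma$ increase to this value through non-exceptional rates.
\end{proof}

\subsection*{Dynamic resource extraction game}

In the \emph{static game}, agent $i\in\{1,\dots,M\}$ picks $\gamma_i\geq0$ and receives $\gamma_iR(\bg)$, where $\bg:=\sum_i\gamma_i$.
For $K=1$, this is the game of \cite{vp}.
We write $\bg_{-i}:=\bg-\gamma_i$.

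In the \emph{dynamic game}, agent $i$ picks a \emph{schedule}, which is a bounded measurable function $u_i:[0,\infty)\to[0,\infty)$.
The state follows \eqref{eq:sys} with $u=\sum_iu_i$, and the agent receives
\begin{equation}\label{eq:utility}
U_i:=\liminf_{T\to\infty}\frac1T\int_0^Tu_i(t)n(t)\,dt .
\end{equation}
We write $u_{-i}:=u-u_i$.
A profile is a Nash equilibrium if no agent can raise $U_i$ by changing its own schedule.
Table~\ref{tab:notation} collects the notation.

\begin{definition}\label{def:steady}
A profile is \emph{steady}, with limit $(\gamma,m)$, if $u_i(t)\to\gamma_i$ for all $i$ and $n(t)\to m>0$.
A trajectory is an \emph{oscillating tragedy with mean $m\in(0,1)$} if the time average of $n$ converges to $m$ and that of $n(1-n)$ converges to $0$.
\end{definition}

In an oscillating tragedy, the resource is nearly full for a fraction $m$ of the time and nearly exhausted for the rest.
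In particular, $\liminf n=0$ and $\limsup n=1$, as on approach to the heteroclinic cycle of \cite{weitz}.

\begin{table}[t]
\centering
\caption{Notation}\label{tab:notation}
\small
\begin{tabular}{@{}p{1.3cm}p{6.6cm}@{}}
\toprule
$K,\ K_+$ & Numbers of responsible and of mutual populations\\
$M$ & Number of greedy agents\\
$\ell_j,\ h_j$ & Resource levels between which population $j$ is divided\\
$k_j$ & Weight $\alpha_j+\theta_j$ of population $j$\\
$Q(m)$ & Total rate that holds the resource at level $m$\\
$V(v)$ & Best static utility against rivals' total rate $v$\\
$\hat Q,\ \hat V$ & The same quantities computed with the chords \eqref{eq:chord}\\
\bottomrule
\end{tabular}
\end{table}

\section{Analysis and Main Results}\label{sec:analysis}

We first bound the utility of an arbitrary schedule.
Time averages need not converge, and the $y_j$ may grow linearly in time, so boundary terms cannot simply be dropped.
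We control them at horizons where the average resource level is near its lower limit.

\begin{lemma}\label{lem:upper}
Suppose $\liminf_{t\to\infty}u_{-i}(t)\geq v\geq0$, and let $m:=\liminf_{T\to\infty}\frac1T\int_0^Tn\,dt$. Then
\begin{equation*}
U_i\leq m(\hat Q(m)-v)\leq\hat V(v).
\end{equation*}
\end{lemma}
\begin{proof}
Let $I(T):=\int_0^Tn\,dt$, and choose $T_p\to\infty$ with $I(T_p)/T_p\to m$.
Since $n\dot z$ is the derivative of $\log(1+e^z)\geq0$, equation \eqref{eq:u} gives
\begin{equation}\label{eq:balance}
\int_0^Tun\,dt\leq\sum_jk_j\int_0^Tnx_j\,dt-\alpha I(T)+C .
\end{equation}
Also $\int_0^Tu_{-i}n\,dt\geq vI(T)-o(T)$. It therefore suffices to show, for each population (we drop its index), that
\begin{equation}\label{eq:goal}
\limsup_{p\to\infty}\frac1{T_p}\int_0^{T_p}nx\,dt\leq\hat r(m).
\end{equation}

\noindent\textbf{Case 1:} $m>h$.
Then $y(T)\leq y(0)+hT-I(T)\to-\infty$. Hence $x\to0$ and \eqref{eq:goal} holds.

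\noindent\textbf{Case 2:} $m\leq h$.
By \eqref{eq:y}, $nx=r(N(x))-\frac{d}{dt}\Phi(y)$.
So, by \eqref{eq:y} and \eqref{eq:Phi}, any bound $r(q)\leq d+sq$ valid for $q\in[\ell,h]$ implies
\begin{equation}\label{eq:affine}
\int_0^Tnx\,dt\leq Td+sI(T)+sy(T)-y(T)^++C .
\end{equation}
There is such a bound with $s\leq1$ and $d+sm=\hat r(m)$.
If $m\leq\ell$, then $\ell\geq0$, and we take $d=0$ and $s=1$.
If $\ell<m\leq h$, we take the tangent at $m$ to the restriction of $\hat r$ to $[\ell,h]$, which is concave.
Its slope is negative for a mutual policy, and is $X(m)+mX'(m)\leq1$ for a unilateral one.

Since $s\leq1$, we have $sy-y^+\leq|s|y^-$. It remains to prove that $y(T_p)^-=o(T_p)$.
Fix $\omega>0$. Choose $Y>|y(0)|$ such that $N(x)\geq h-\omega$ whenever $y\leq-Y$.
Choose $C'$ such that $I(t)\geq(m-\omega)t-C'$ for all $t\geq0$.
If $y(T)<-Y$, let $t<T$ be the last time at which $y=-Y$. Then
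\begin{equation*}
\begin{aligned}
y(T)&\geq-Y+(h-\omega)(T-t)-I(T)+I(t)\\
&\geq-Y-C'+(m-\omega)T-I(T).
\end{aligned}
\end{equation*}
Thus $\limsup_py(T_p)^-/T_p\leq\omega$. As $\omega$ was arbitrary, \eqref{eq:goal} follows.
\end{proof}

To attain the bound, we prescribe the resource and solve for the extraction rate.
A \emph{path} is a Lipschitz function $z(t)$ with the given initial value.
It determines $n$, then the $x_j$, and then a bounded \emph{required rate} $u$ through \eqref{eq:u}.
The agents can implement the path if $u\geq0$.
The next two lemmas construct paths with lower bounds on $u$. Their proofs treat $\alpha$ as an arbitrary constant.

\begin{lemma}\label{lem:steer}
Let $m\in(0,1)$ and $c<Q(m)$. From any initial state, there is a path with $u\geq c$ at all times and $n(t)=m$ for all large $t$.
Along it, $x_j\to X_j(m)$ and $u\to Q(m)$.
\end{lemma}
\begin{proof}
Let $\kappa:=(Q(m)-c)/2$.
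Begin by decreasing $z$ at speed $\epsilon(|c+\alpha|+1)$, so that $u\geq c$.
At some time $t_1$ we have $n\leq m$.
Let $\tilde x_j$ be the response to the constant input $m$, started from $x_j(t_1)$.
By (P2), there is $t_2\geq t_1$ such that $\sum_jk_j\tilde x_j-\alpha\geq c+\kappa$ for all $t\geq t_2$.
Keep decreasing $z$ until $t_2$, then increase it at speed $\epsilon\kappa$ until $n=m$, and then hold it fixed.
Since $n\leq m$ after $t_1$, (P1) gives $x_j\geq\tilde x_j$, and so $u\geq c$ throughout.
The limits follow from (P2).
\end{proof}

The second construction alternates booms and busts.
During a bust, a population moves far toward full cooperation, and it keeps cooperating well into the next boom.
One cycle must realize the chord \eqref{eq:chord} for all divided populations at once.
For the equilibrium analysis, it must also do so without the total rate ever falling below $\hat Q(m)$.

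\begin{lemma}\label{lem:pulse}
Let $m\in(0,1)$. Suppose that some population is divided at $m$, and that every such population is mutual.
From any initial state, there are paths of each of the following kinds with $u\geq\hat Q(m)$ at all times.

\noindent 1) An oscillating tragedy with mean $m$.

\noindent 2) For any small $\omega>0$, a path on which $n$ is eventually periodic with mean in $[m-2\omega,m]$.
\end{lemma}
\begin{proof}
Let $J$ be the set of populations divided at $m$, and let $F:=\{j:m\leq\ell_j\}$. For $j\in J$, define
\begin{equation*}
a_j:=\ell_j\frac{h_j-m}{h_j-\ell_j},\qquad b_j:=(1-\ell_j)\frac{h_j-m}{h_j-\ell_j},
\end{equation*}
and $\sigma_j:=(1-\ell_j)a_j=\ell_jb_j$. For $j\in F$, let $\sigma_j:=1$.
We have $\hat Q(m)=\sum_Fk_j+\sum_Jk_ja_j/m-\alpha$.
From $0<\ell_j<m<h_j$ we obtain $0<a_j<m$ and
\begin{equation}\label{eq:ab}
\frac{b_j}{1-m}>\frac{a_j}{m},\qquad m-(1-h_j)a_j=h_j(1-b_j).
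\end{equation}
The identity and $a_j<m$ imply $1-b_j>m$.

\noindent\textbf{Step 1: The shape of a cycle.}
Let $m':=m-\omega$, with $\omega$ so small that $a_j<m'$ and $b_j/(1-m')>a_j/m$ for all $j\in J$.
For $s\in[0,1]$, define
\begin{equation*}
\begin{aligned}
E_j&:=\left[0,\,a_j\left(1-\tfrac{\omega}{2m}\right)\right]\cup[1-b_j,\,1],\\
f(s)&:=\sum\nolimits_{j\in J}k_j\left(\mathbf 1_{E_j}(s)-a_j/m\right).
\end{aligned}
\end{equation*}
The means of $f$ on $[0,m']$ and on $[m',1]$ are, respectively,
\begin{equation*}
\mu_1=\sum_{J}\frac{k_ja_j\omega}{2mm'},\quad
\mu_2=\sum_{J}k_j\Big(\frac{b_j}{1-m'}-\frac{a_j}m\Big).
\end{equation*}
Both are positive.
Let $\mu(s)$ equal $\mu_1$ on $[0,m')$ and $\mu_2$ on $[m',1]$, and set $\zeta(s):=\int_0^s(f-\mu)$.
Then $\zeta$ vanishes at $0$, $m'$ and $1$, and $|\zeta'|\leq\sum_jk_j$.
The step function $f$ is nonincreasing on $(0,m')$, nondecreasing on $(m',1)$, and constant on neither.
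Hence $\zeta>0$ on $(0,m')$ and $\zeta<0$ on $(m',1)$.

A \emph{cycle of length $L$} is the path $z(Ls)=\epsilon L\zeta(s)$ for $s\in[0,1]$.
With $\chi:=\mathbf 1_{[0,m')}$, dominated convergence gives
\begin{equation}\label{eq:square}
\int_0^1|n(Ls)-\chi(s)|\,ds\to0\quad\text{as }L\to\infty .
\end{equation}

\noindent\textbf{Step 2: The response to a cycle.}
Call a state \emph{$L$-ready} if $z=0$ and $y_j\geq\sigma_jL$ for all $j\in F\cup J$.
Run a cycle of length $L$ from an $L$-ready state.
Below, $o(1)$ refers to $L\to\infty$ with $\omega$ fixed, and is uniform in $s$ and in the state.

For $j\in F$, we have $N_j\geq m$, so $y_j(Ls)/L\geq1+ms-\int_0^s\chi-o(1)$.
This is at least $1-m-o(1)$ for all $s$, and equals $1+\omega-o(1)$ at $s=1$.

For $j\in J$, let $\eta_j$ be the continuous piecewise linear function with $\eta_j(0)=\sigma_j$ whose slope is $\ell_j-\chi$ where it is positive and $h_j-\chi$ where it is not.
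It crosses zero downward at $a_j$.
By \eqref{eq:ab}, it crosses upward at
\begin{equation*}
m'+\frac{(1-h_j)(m'-a_j)}{h_j}=1-b_j-\frac{\omega}{h_j}.
\end{equation*}
Therefore $\min_{E_j}\eta_j>0$ and $\eta_j(1)=\sigma_j+\ell_j\omega/h_j$.

Let $\Delta(s):=\eta_j(s)-y_j(Ls)/L$, so that $\Delta(0)\leq0$.
Consider an $s$ at which $\Delta>L^{-1/2}$.
If $\eta_j(s)>0$, then $\Delta'=\ell_j-N_j+n-\chi\leq|n-\chi|$.
If $\eta_j(s)<0$, then $y_j<-\sqrt L$, so $\Delta'=h_j-N_j+n-\chi\leq o(1)+|n-\chi|$.
By \eqref{eq:square}, $\Delta\leq o(1)$ on $[0,1]$.

It follows that $x_j\geq1-o(1)$ for $j\in F$ and $x_j\geq\mathbf 1_{E_j}-o(1)$ for $j\in J$. By \eqref{eq:u},
\begin{equation*}
u=\sum\nolimits_jk_jx_j-\alpha-f+\mu\geq\hat Q(m)+\mu-o(1).
\end{equation*}
Consequently, there is $L(\omega)$ such that for all $L\geq L(\omega)$ the cycle has three properties.
It keeps $u\geq\hat Q(m)$, it ends in an $(L+1)$-ready state, and the integral in \eqref{eq:square} is at most $\omega$.
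By the last property, the mean of $n$ over the cycle lies in $[m-2\omega,m]$, and the mean of $n(1-n)$ is at most $\omega$.

\noindent\textbf{Step 3: Reaching a ready state.}
Fix $L$, and choose $\nu\in(0,1/2)$ below every $\ell_j$ with $j\in F\cup J$.
Let $\kappa:=\frac12\sum_Jk_j(1-a_j/m)>0$. Then
\begin{equation*}
Q(\nu)\geq\sum\nolimits_{F\cup J}k_j-\alpha=\hat Q(m)+2\kappa .
\end{equation*}
Apply Lemma~\ref{lem:steer} at level $\nu$ with $c=\hat Q(m)$.
While $n=\nu$, we have $y_j\to\infty$ for $j\in F\cup J$.
Afterwards, raise $z$ to $0$ at speed $\epsilon\kappa$.
This takes a fixed time, during which $\dot y_j\geq-1$ for these $j$.
If the stay at $\nu$ was long enough, then $u\geq\hat Q(m)$ during the rise and the final state is $L$-ready.

\noindent\textbf{Step 4: Concatenation.}
For item 2, reach an $L(\omega)$-ready state and repeat the cycle of length $L(\omega)$.
For item 1, fix a small $\omega_0$ and reach an $L(\omega_0)$-ready state.
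Then run cycles of lengths $L_p:=L(\omega_0)+p$, for $p=0,1,\dots$, with parameters $\omega_p\to0$ chosen so slowly that $L_p\geq L(\omega_p)$.
The path is Lipschitz by the uniform bound on $\zeta'$.
Since $L_p=o(L_0+\dots+L_{p-1})$, the time averages of $n$ and $n(1-n)$ converge to $m$ and $0$.
\end{proof}

We can now evaluate best responses.
Multiplying the four payoff parameters of a population by $\tau>0$ changes the speed at which it learns.
It leaves its type, $N_j$, and all of $Q$, $\hat Q$, $V$ and $\hat V$ unchanged.

\begin{theorem}\label{thm:BR}
Suppose $u_{-i}(t)\to v$, and let $W$ be the supremum of $U_i$ over all schedules of agent $i$. Then $V(v)\leq W\leq\hat V(v)$, and the following hold.

\noindent 1) If all policies have the same type, then $W=\hat V(v)$ and the supremum is attained.

\noindent 2) For any mixture of types, if the payoffs of the unilateral populations are multiplied by $\tau$, then $W\to\hat V(v)$ as $\tau\to0$.
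\end{theorem}
\begin{proof}
Lemma~\ref{lem:upper} gives the upper bound.
For any $c>v$, the agent can wait until $u_{-i}\leq c$ for good, and then implement any path with $u\geq c$ by playing $u_i=u-u_{-i}$.
If $V(v)>0$, Lemma~\ref{lem:steer} at a maximizer in \eqref{eq:QV} thus earns $V(v)$.
This proves the lower bound.

Now assume $\hat V(v)>0$, as there is otherwise nothing to prove, and let $m\in(0,1)$ attain it.
If $\hat Q(m)=Q(m)$, then $\hat V(v)=V(v)$ and we are done.
So assume that a mutual population is divided at $m$.
In the setting of item 1, all policies are then mutual, and item 1 of Lemma~\ref{lem:pulse} earns at least $m(\hat Q(m)-v)$.

For item 2, fix $c\in(v,\hat Q(m))$ and a small $\omega$.
Let $D$ be the set of unilateral populations with $X_j(m)>0$.
For $j\in D$, choose $0<\xi_j<\xi_j'<X_j(m)$ such that $\sum_Dk_j(X_j(m)-\xi_j)\leq\hat Q(m)-c$.
Choose $\nu\in(0,m)$ below the $\ell_j$ of all mutual populations.

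Consider the auxiliary system with only the mutual populations and the same $\alpha$, started at $n=\nu$ and $x_j=1/2$.
Item 2 of Lemma~\ref{lem:pulse} gives a path $n^\circ$ for it whose required rate is at least $\hat Q(m)-\sum_Dk_jX_j(m)$.
As $n^\circ$ is eventually periodic with mean at most $m$, there is a constant $C$ with $\int_{t_1}^{t_2}(n^\circ-m)\,dt\leq C$ for all $t_1<t_2$.
Neither $n^\circ$ nor $C$ depends on $\tau$.

In the full system, $Q(\nu)\geq\hat Q(m)>c$.
Use Lemma~\ref{lem:steer} to hold $n=\nu$ until $x_j\geq1/2$ for all mutual $j$ and $x_j\geq\xi_j'$ for all $j\in D$. Then follow $n^\circ$.
By (P1), the mutual shares dominate those of the auxiliary system.
For $j\in D$, in the coordinate of the unscaled population, $\dot y_j=\tau(N_j(x_j)-n^\circ)\geq\tau(m-n^\circ)$ whenever $x_j\leq\xi_j'$.
So $y_j$ never falls more than $\tau C$ below its value at $\xi_j'$.
For small $\tau$, this keeps $x_j\geq\xi_j$, and hence $u\geq c$.
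Therefore $W\geq(m-2\omega)(c-v)$ for all small $\tau$. Let $\omega\to0$ and $c\to\hat Q(m)$.
\end{proof}

Thus $\hat V$ is the best upper bound that does not depend on learning speeds.
Our main result on equilibria says that, for policies of one type, solving the static game with $\hat Q$ in place of $Q$ produces exact equilibria of the dynamic game.

\begin{theorem}\label{thm:NE}
Suppose all policies have the same type. For every $M\geq1$ and every initial state, the following hold.

\noindent 1) Let $m_M$ maximize $m\,(\hat Q(m)^+)^M$ over $[0,1]$.
There is a symmetric Nash equilibrium in which each agent receives $m_M\hat Q(m_M)/M>0$.
It is an oscillating tragedy with mean $m_M$ if a mutual population is divided at $m_M$.
Otherwise it is steady, with $n\to m_M$.

\noindent 2) Let $\gamma\in[0,\infty)^M$ and $m\in(0,1]$. There is a steady Nash equilibrium with limit $(\gamma,m)$ if and only if
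\begin{equation}\label{eq:steadyNE}
\bg=Q(m)\quad\text{and}\quad m\gamma_i=\hat V(\bg_{-i})\ \text{ for all }i.
\end{equation}
In that case, no mutual population is divided at $m$.
\end{theorem}
\begin{proof}
We first build an equilibrium from any $(\gamma,m)$ with $m>0$ such that
\begin{equation}\label{eq:hatNE}
\bg=\hat Q(m)>0\quad\text{and}\quad m\gamma_i=\hat V(\bg_{-i})\ \text{ for all }i.
\end{equation}
If $\hat Q(m)=Q(m)$, take the path of Lemma~\ref{lem:steer} with $c=0$.
Otherwise all policies are mutual, and we take the path in item 1 of Lemma~\ref{lem:pulse}.
In both cases, $u\geq0$, $\liminf u\geq\bg$, and the average of $n$ converges to $m$.
Set $u_i:=(\gamma_i/\bg)u$.
Then $U_i\geq m\gamma_i$ and $\liminf u_{-i}\geq\bg_{-i}$.
By Lemma~\ref{lem:upper}, no schedule of agent $i$ earns more than $\hat V(\bg_{-i})=m\gamma_i$.
The profile is therefore a Nash equilibrium.

For item 1, we use the ordinal potential of Cournot games \cite{ms}.
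The maximum defining $m_M$ is positive because $\hat Q(0)>0$.
Let $\gamma^*:=\hat Q(m_M)/M$.
For any $m$ with $\gamma':=\hat Q(m)-(M-1)\gamma^*>0$, the inequality of arithmetic and geometric means gives
\begin{equation*}
m\gamma'(\gamma^*)^{M-1}\leq m\big(\hat Q(m)/M\big)^M\leq m_M(\gamma^*)^M .
\end{equation*}
Hence $\hat V((M-1)\gamma^*)=m_M\gamma^*$, and \eqref{eq:hatNE} holds with $\gamma_i=\gamma^*$.

For item 2, assume \eqref{eq:steadyNE}.
Then $m\gamma_i\geq m(\hat Q(m)-\bg_{-i})$, so $\hat Q(m)=Q(m)$ and no mutual population is divided at $m$.
Also $\bg>0$, since $\hat V(0)>0$.
Thus \eqref{eq:hatNE} holds, and the equilibrium built above is steady with limit $(\gamma,m)$.

Conversely, take a steady equilibrium with limit $(\gamma,m)$.
By (P2), $\dot z\to\epsilon(Q(m)-\bg)$.
This rules out $m=1$, where the limit is negative.
So $z$ converges, and $\bg=Q(m)$.
Finally, $U_i=m\gamma_i$ must equal the best-response value, which is $\hat V(\bg_{-i})$ by Theorem~\ref{thm:BR}.
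\end{proof}

The oscillating equilibrium needs no threats or monitoring.
One might expect an agent to profit by concentrating its effort in the booms that the others create.
However, its rivals' total rate never falls below $\bg_{-i}$, so Lemma~\ref{lem:upper} limits the agent to what it already earns.

\section{Impact of timed extraction}\label{sec:impact}

We now determine how far the dynamic game can depart from the static one.
Recall that $K_+$ is the number of mutual policies.

\begin{theorem}\label{thm:factor}
For every $v\geq0$ and any mixture of types,
\begin{equation*}
\hat V(v)\leq\min\{K,K_++1\}\,V(v).
\end{equation*}
For all $K\geq1$, $0\leq K_+\leq K$ and $v\geq0$, there are instances in which the best-response value $W$ against the constant rate $v$ makes $W/V(v)$ arbitrarily close to $\min\{K,K_++1\}$.
\end{theorem}
\begin{proof}
Fix $m$. Relabel so that the mutual populations divided at $m$ are $1,\dots,p$, with $\ell_1\leq\dots\leq\ell_p$.
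Put $q_0:=0$, $q_j:=\ell_j$ for $1\leq j\leq p$, and $q_{p+1}:=m$. Define
\begin{equation*}
G_{p+1}:=\sum\nolimits_{j>p}k_jX_j(m)-\alpha-v,\quad G_j:=G_{j+1}+k_j .
\end{equation*}
Since $\hat r_j(m)\leq\ell_j$ for $j\leq p$, summation by parts gives
\begin{equation*}
\begin{aligned}
m(\hat Q(m)-v)&\leq\sum\nolimits_{j\leq p}k_j\ell_j+mG_{p+1}\\
&=\sum\nolimits_{j=1}^{p+1}(q_j-q_{j-1})G_j .
\end{aligned}
\end{equation*}
At level $q_j$, populations $j,\dots,p$ cooperate fully, and those beyond $p$ cooperate at least as much as at $m$.
Hence $G_j\leq Q(q_j)-v$, and each term of the last sum is at most $V(v)$.
If $p=K$, the final term is nonpositive. This proves the inequality.

For sharpness, we use a geometric ladder modeled on the equal-revenue distributions of pricing theory (see, e.g., \cite{bmsw}).
Let $p:=\min\{K,K_++1\}$ and $0<\lambda\leq1/4$.
For $j=1,\dots,p$, give population $j$ the rates $\alpha_j=1$ and $\theta_j=\lambda^{-j}-1$, and the payoffs
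\begin{equation*}
\dSP=\dPS=1,\quad\dRT=\rho_j,\quad\dTR=\rho_j(\lambda^{-j}-1).
\end{equation*}
Here $\rho_j=1/\lambda$, except that $\rho_1=1$ if $K_+<K$.
Assumption~\ref{as:resp} holds, with $h_j=1/2$ and $\ell_j=1/k_j=\lambda^j$.
If $K_+<K$, we finally split population 1 into $K-K_+$ copies that share its rates equally.
This gives the required counts and changes neither $Q$ nor $\hat Q$, so we ignore it below.

At $m=\lambda$, we have $k_j\hat r_j(\lambda)\geq1-2\lambda$ for every $j$. Hence
\begin{equation*}
\hat V(v)\geq p(1-2\lambda)-\lambda(p+v).
\end{equation*}
To bound $V$, let $s_j:=m/\lambda^j$.
Then $k_jr_j(m)=s_j$ if $s_j\leq1$, and
\begin{equation*}
k_jr_j(m)\leq\frac{s_j}{1+\rho_j(s_j-1)}\leq1\quad\text{if }s_j\geq1 .
\end{equation*}
If $k_jr_j(m)>\sqrt\lambda$, then $s_j>\sqrt\lambda$.
Every $j'>j$ then has $s_{j'}>1/\sqrt\lambda$, and so $k_{j'}r_{j'}(m)\leq\lambda/(1-\sqrt\lambda)\leq\sqrt\lambda$.
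Thus at most one term exceeds $\sqrt\lambda$, and $V(v)\leq1+(p-1)\sqrt\lambda$.
It follows that $\hat V(v)/V(v)\to p$ as $\lambda\to0$.
Theorem~\ref{thm:BR} transfers this to $W$, after slowing the unilateral populations if there are any.
\end{proof}

If $K=1$ or $K_+=0$, then $\hat V=V$.
Condition \eqref{eq:steadyNE} then says that $\gamma$ is a Nash equilibrium of the static game and $m=R(\bg)>0$.
Indeed, $\bg=Q(m)$ gives $m\leq R(\bg)$, while $m\gamma_i=V(\bg_{-i})\geq\gamma_iR(\bg)$ for an $i$ with $\gamma_i>0$ gives the reverse inequality.
The converse is immediate from Lemma~\ref{lem:const}.
So in these cases, the limits of steady equilibria are exactly the static equilibria that sustain the resource.

This also supports a modeling choice in \cite{pn,vp}.
When $K=1$, $\dRT>0$ and $\bg=\theta$, the dynamics have a segment of rest points, and those works assign the highest level $\ell$ by convention.
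In the dynamic game, $\ell$ is the only level at which a steady equilibrium with this total rate can settle.

The factor $K$ does not depend on our use of the lower limit in \eqref{eq:utility}. It holds on every finite horizon, up to an additive constant.

\begin{proposition}\label{prop:finite}
If $u_{-i}\geq v\geq0$ at all times, then $\int_0^Tu_in\,dt\leq KV(v)T+C$ for all $T$, where $C$ depends on neither $T$ nor the schedules.
\end{proposition}
\begin{proof}
Write $V=V(v)$, and let
\begin{equation*}
s_j:=\sup_{0<q\leq1}\big(X_j(q)-V/(k_jq)\big)^+\in[0,X_j(0)].
\end{equation*}
Then $r_j(q)\leq V/k_j+s_jq$ on $[\ell_j,h_j]$.
For $q>0$ this is the definition of $s_j$, and for $q\leq0$ it follows from $X_j(q)\geq s_j$.
Take any nonempty set of indices and any $q_j\in(0,1]$ for them, with minimum $q$.
The sum of $k_jX_j(q_j)-V/q_j$ over this set is at most $Q(q)+\alpha-V/q\leq\alpha+v$.
Hence $\sum_jk_js_j\leq\alpha+v$.
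Now insert \eqref{eq:affine} into \eqref{eq:balance}, and use $s_jy-y^+\leq0$.
The constants in both inequalities depend only on the parameters and the initial state.
\end{proof}

The static game always has an equilibrium that sustains the resource, by the potential argument above with $Q$ in place of $\hat Q$.
The next result shows that timing can eliminate all of these equilibria.

\begin{proposition}\label{prop:threshold}
Suppose that $K\geq2$, that all policies are mutual, and that $\ell_1<\ell_2\leq\dots\leq\ell_K<h_1$. Define
\begin{equation*}
M^*:=\frac{\theta}{k_1}\left(1-\frac{\ell_1}{h_1}\right).
\end{equation*}

\noindent 1) A steady Nash equilibrium exists if and only if $M\geq M^*$. In every such equilibrium, $n\to\ell_1$.

\noindent 2) If $M<M^*$, the symmetric equilibrium of Theorem~\ref{thm:NE} is an oscillating tragedy with mean in $(\ell_1,\ell_K]$.
\end{proposition}
\begin{proof}
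For $v\geq0$, the function $H_v(m):=m(\hat Q(m)-v)$ is linear on $[0,\ell_1]$ and strictly decreasing on $[\ell_K,1]$.
If its maximum is positive, every maximizer therefore lies in $[\ell_1,\ell_K]$.

Suppose \eqref{eq:steadyNE} holds.
Then $m$ maximizes $H_{\bg_{-i}}$ for each $i$, with a positive value for some $i$.
Population 1 is divided on $(\ell_1,\ell_K]$, so Theorem~\ref{thm:NE} forces $m=\ell_1$ and $\bg=Q(\ell_1)=\theta$.

Now let $\bg=\theta$. The slope of $H_{\bg_{-i}}$ is $\gamma_i\geq0$ on $(0,\ell_1)$.
On $(\ell_1,\ell_K)$, it is at most
\begin{equation*}
\gamma_i-\frac{k_1h_1}{h_1-\ell_1}=\gamma_i-\frac{\theta}{M^*},
\end{equation*}
with equality on $(\ell_1,\ell_2)$.
So \eqref{eq:steadyNE} holds at $m=\ell_1$ if and only if $\gamma_i\leq\theta/M^*$ for all $i$.
Such rates can sum to $\theta$ if and only if $M\geq M^*$. This proves item 1.

If $M<M^*$, the equilibrium of Theorem~\ref{thm:NE} cannot be steady, so it is an oscillating tragedy.
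Its mean lies in $[\ell_1,\ell_K]$ by \eqref{eq:hatNE}, and is not $\ell_1$ because no population is divided there.
\end{proof}

With the other data fixed, $M^*\to\infty$ as $k_1\to0$.
So for any $M$, a small enough responsible population can remove every steady equilibrium.
For fixed populations, it is a larger number of greedy agents that restores one.

As an illustration, take $K=M=2$.
Give both populations $\dSP=\dPS=1$, $\dRT=4$ and $\alpha_j=0.1$.
Let $(\dTR,\theta_j)$ be $(36,0.9)$ for the first and $(16,1.9)$ for the second.
Then $\ell_1=0.1$, $\ell_2=0.2$, $h_1=h_2=0.5$ and $M^*=2.24$.
Moreover, $Q(0.1)=\hat Q(0.1)=2.8$, $Q(0.2)=222/115$ and $\hat Q(0.2)=2.175$.
The objectives defining $V$, $\hat V$ and $m_2$ are convex on $[0.1,0.2]$, so only these two levels need to be compared.
Table~\ref{tab:example} shows that timing improves on the symmetric static equilibria at these levels by about $11\%$ and $25\%$.

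\begin{table}[t]
\centering
\caption{Symmetric outcomes in the example}\label{tab:example}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
Equilibrium & Mean of $n$ & Utility & Best schedule\\
\midrule
Static & $0.1$ & $0.1400$ & $0.1550$\\
Static & $0.2$ & $0.1930$ & $0.2420$\\
Oscillating & $0.2$ & $0.2175$ & $0.2175$\\
\bottomrule
\end{tabular}
\end{table}

In the oscillating equilibrium, the total rate never drops below $2.175$, and the mean resource level is $0.2$.
The constant rate $2.175$ would leave only $R(2.175)=17/130\approx0.13$.
Additional, well-timed extraction therefore raises the mean resource level, much like the hydra effect in ecology \cite{abrams}.
A regulator who tracks only that mean would not see that the resource is nearly exhausted four fifths of the time.

\section{Conclusion}

We asked whether greedy agents in a multi-population resource game gain from varying their extraction over time.
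Under the criterion \eqref{eq:utility}, they gain nothing against constant rivals if there is one responsible population, or if all policies are unilateral.
With $K$ mutual policies, the gain can approach a factor of $K$.
There are also instances with no steady equilibrium in which an oscillating tragedy is an equilibrium.
The numerical study in \cite{pn} suggests that rewarding mutual cooperation is usually the more effective way to protect the resource from constant extraction.
Our results identify a risk in raising that reward above the unilateral one when several populations share the resource.

Some questions remain open.
For mixed types at fixed learning speeds, we bound the best-response value but do not determine it, and we do not prove that an equilibrium sustaining the resource exists.
We also do not classify the equilibria that fail to converge.
Finally, our cycles rely on the long memory of the replicator equation and on the recovery of the resource from very low levels.
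Mutation, an extinction threshold, discounting or feedback strategies could each change the conclusions.

\begin{thebibliography}{99}

\bibitem{weitz}
J.~S. Weitz, C.~Eksin, K.~Paarporn, S.~P. Brown, and W.~C. Ratcliff, ``An oscillating tragedy of the commons in replicator dynamics with game-environment feedback,'' \emph{Proc. Natl. Acad. Sci.}, vol.~113, no.~47, pp.~E7518--E7525, 2016.

\bibitem{pn}
K.~Paarporn and J.~Nelson, ``Two competing populations with a common environmental resource,'' arXiv:2405.01437, 2024.

\bibitem{vp}
Y.~Vahmian and K.~Paarporn, ``The tragedy of the commons in multi-population resource games,'' arXiv:2602.20603, 2026.

\bibitem{kawano}
Y.~Kawano, L.~Gong, B.~D.~O. Anderson, and M.~Cao, ``Evolutionary dynamics of two communities under environmental feedback,'' \emph{IEEE Control Syst. Lett.}, vol.~3, no.~2, pp.~254--259, 2019.

\bibitem{chen}
Y.-D. Chen, J.-Y. Guan, and Z.-X. Wu, ``Fluctuating resource availability stabilizes coexistence beyond the oscillatory tragedy of the commons,'' arXiv:2611.06156, 2026.

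\bibitem{pewy}
K.~Paarporn, C.~Eksin, J.~S. Weitz, and Y.~Wardi, ``Optimal control policies for evolutionary dynamics with environmental feedback,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018, pp.~1905--1910.

\bibitem{clark}
C.~W. Clark, \emph{Mathematical Bioeconomics: The Optimal Management of Renewable Resources}, 2nd~ed. Wiley, 1990.

\bibitem{spence}
M.~Spence and D.~Starrett, ``Most rapid approach paths in accumulation problems,'' \emph{Int. Econ. Rev.}, vol.~16, no.~2, pp.~388--403, 1975.

\bibitem{bmsw}
M.~Braverman, J.~Mao, J.~Schneider, and S.~M. Weinberg, ``Selling to a no-regret buyer,'' in \emph{Proc. ACM Conf. Economics and Computation}, 2018, arXiv:1711.09176.

\bibitem{dss}
Y.~Deng, J.~Schneider, and B.~Sivan, ``Strategizing against no-regret learners,'' in \emph{Advances in Neural Information Processing Systems}, vol.~32, 2019.

\bibitem{ms}
D.~Monderer and L.~S. Shapley, ``Potential games,'' \emph{Games Econ. Behav.}, vol.~14, no.~1, pp.~124--143, 1996.

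\bibitem{abrams}
P.~A. Abrams, ``When does greater mortality increase population size? The long history and diverse mechanisms underlying the hydra effect,'' \emph{Ecol. Lett.}, vol.~12, no.~5, pp.~462--474, 2009.

\end{thebibliography}

\end{document}
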